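# Nearly Tight Smoothed Complexity of Linear Programming by Quadratic Perturbation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program with $m$ inequalities in $n$ variables can be solved by following the solution of its quadratic perturbation as the perturbation parameter tends to zero. Suppose that the constraint rows, right sides included, have norm at most one, and that each entry receives independent Gaussian noise of standard deviation $\sigma\le1$. We prove that the expected number of pivots is at most $n+\sqrt n/\sigma$, apart from factors logarithmic in $m$, $n$ and $1/\sigma$. For $2^{-n}\le\sigma\le1$ this order is attained, up to such factors, with at most $4n$ constraints. For small $\sigma$, a randomly chosen quadratic term gives the upper bound $n^{3/2}/\sqrt\sigma$, again up to logarithms.

Key Words: Linear program, quadratic perturbation, parametric quadratic program, principal pivoting, smoothed analysis.

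## 1. Introduction

Our subject is the linear program

$$\text{Minimize } p^Tx\qquad\text{subject to } Ax\ge b \tag{1}$$

where $A$ is $m\times n$ and $\|p\|=1$, together with its perturbation

$$\text{Minimize } \frac\varepsilon2x^Tx+p^Tx\qquad\text{subject to } Ax\ge b. \tag{2}$$

If (1) is solvable, the solution of (2) solves it for all small $\varepsilon>0$ (Refs. 1-2). Mangasarian (Ref. 1) applied over-relaxation to the dual of (2). With $\varepsilon$ selected by trial, the method could compete with the simplex method on random dense problems. This leaves two questions: how to find $\varepsilon$, and whether the perturbation gives a provable advantage.

We study these questions by counting pivots. Put $t=1/\varepsilon$. The solution $x(t)$ of (2) is the projection of $-tp$ on $P=\{x\mid Ax\ge b\}$. It is piecewise linear in $t$ and can be followed by classical pivoting methods (Refs. 3-5), so that $\varepsilon$ need not be chosen at all. Each breakpoint costs $O(mn)$ operations, like a dense simplex pivot. Parametric quadratic programs can have exponentially many breakpoints (Ref. 6). We therefore use the smoothed model of Spielman and Teng (Ref. 7), in which $p$ is arbitrary and the rows $g_i=(a_i,-b_i)$ satisfy

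$$g_i=\bar g_i+\sigma\xi_i,\qquad\|\bar g_i\|\le1,\qquad0<\sigma\le1. \tag{3}$$

Here the $\bar g_i$ are arbitrary and the $\xi_i$ are independent standard Gaussian vectors in $R^{n+1}$. Put

$$L=\log(m+n+1),\qquad M=(m+n+1)/\sigma,\qquad W_0=nL^2+\sqrt n\,L^{3/2}/\sigma.$$

Our main result is that, under (3), a two-phase algorithm solves (1), or shows it infeasible or unbounded, in $O(W_0\log M)$ expected pivots (Theorem 3.1). For $2^{-n}\le\sigma\le1$ this is sharp up to logarithms, in $n$ and $\sigma$ simultaneously (Theorem 4.1). In particular, if the noise in a row has typical length $0.01$, then $O(nL^3)$ expected pivots suffice.

Smoothed bounds for the simplex method have been improved repeatedly (Refs. 7-11). The best published bound known to us is that of Bach and Huiberts (Ref. 11), whose leading term is $\sigma^{-1/2}n^{11/4}(\log m)^{7/4}$. Up to logarithms, $W_0$ is smaller for $\sigma>n^{-9/2}$. For $\sigma\le1/(4\sqrt{nL})$ we show that a random quadratic term gives $O(\sigma^{-1/2}n^{3/2}L^{3/4}\log M)$ expected pivots (Theorem 5.2), which covers the remaining range.

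In average-case models with random signs, the classical bounds for complete algorithms are quadratic in the dimension (Refs. 12-14). The linear bound of Ref. 15 omits the search for a starting point. For the related Lasso path, polynomial smoothed bounds of higher degree are due to Li and Singer (Ref. 16) and Sharma (Ref. 17). The threshold for $\varepsilon$ is studied in Refs. 18-19. We know of no published smoothed pivot bound for (1) that is nearly linear in $n$, or that is matched from below in both $n$ and $\sigma$.

The path passes through faces of any dimension, so our algorithm is not a simplex method. We make no claim about the rate of over-relaxation, and no comparison with the arithmetic cost of interior methods.

Several ideas are borrowed.

- Gaussian zero counting was applied to the Lasso in Ref. 17.
- Lemma 2.2 combines a sample compression argument (Ref. 20) with a covering produced by a perceptron iteration (compare Ref. 21).
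- Lemma 2.3 uses convex boundaries in the manner of Ref. 22.
- The folding constraints of Section 4 are related to those of Refs. 10 and 23.
- Random right sides appear in Ref. 24. Randomness of the algorithm is used to keep multipliers away from zero in Ref. 11.

Section 2 counts the breakpoints of (2), and Section 3 applies the count to (1). Section 4 gives the lower bound. Section 5 treats noise confined to $b$ and random quadratic terms.

As for notation, $a_i$ is row $i$ of $A$ written as a column, and $A_F$ consists of the rows indexed by $F$. Norms are Euclidean or spectral, and a prime denotes $d/dt$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$, and we set $h=\phi/\Phi$ and $\psi=-\log\Phi$. A standard Gaussian $k\times l$ matrix has expected norm at most $\sqrt k+\sqrt l$, and its norm exceeds this value by $u$ with probability at most $e^{-u^2/2}$ (Ref. 25).

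## 2. Parametric Solution of the Quadratic Program

We let $t$ range over all real numbers. If the rows of $A_F$ are independent, define $x_F(t)$ and $\lambda(t)$ by

$$x_F+tp=A_F^T\lambda,\qquad A_Fx_F=b_F.$$

The *basic variables* of $F$ are the multipliers $\lambda_j$ for $j\in F$ and the slacks $s_i=a_i^Tx_F-b_i$ for $i\notin F$. They are affine in $t$. We call $F$ *optimal at $t$* if all of them are positive, in which case $x(t)=x_F(t)$.

Suppose that $b$ has a density given $A$. The slopes of the basic variables do not involve $b$, and their intercepts are an invertible linear function of $b$. Hence, almost surely, no two of them vanish together and none vanishes at a prescribed $t$. Also, almost surely, dependent rows are never tight at the same point.

It follows that if $P\ne\emptyset$, then every $t$ either has an optimal set $F(t)$ or is a *breakpoint*. At a breakpoint there is a pair $(F,i)$, with $i\notin F$, such that $s_i$ vanishes and the other basic variables of $F$ are positive. The multiplier $\lambda_i$ of $F\cup\{i\}$ is a negative multiple of $s_i$. Thus $F$ is optimal on one side and $F\cup\{i\}$ on the other. This change is one principal pivot in the complementarity problem with matrix $AA^T$ used in Ref. 1.

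Let $N(J)$ be the number of breakpoints in an interval $J$. All quantities attached to the path are taken to be zero when $P$ is empty.

**Theorem 2.1** Under (3), the expected number of breakpoints on the whole line is at most $CW_0\log M$. For $T\ge1$, the expected number with $|t|\ge T$ is at most $CM^3T^{-1/16}$.

The proof needs three lemmas. We map the path to the unit sphere by setting

$$r=\|(x,1)\|,\qquad z=(x,1)/r,\qquad\mu_i=\bar g_i^Tz/\sigma.$$

On a linear piece, $-x'$ is the projection of $p$ on the null space of $A_F$, and is orthogonal to $x_F(0)$. With $r_0=\|(x_F(0),1)\|$ we have $r^2=r_0^2+t^2\|x'\|^2$ and $\|z'\|=r_0\|x'\|/r^2$. For $t>0$ and a cost vector $p$ of any length, this gives

$$\|z'\|\le\|p\|,\qquad t\|z'\|\le\frac12,\qquad t\|z'\|^2\le\frac{r_0^2}{tr^2}=-\Big(\log\frac rt\Big)'. \tag{4}$$

We use Rice's formula in the following form (Ref. 26, Chapters 3 and 6). Let $Y(t)=\nu(t)+\omega^Tz(t)$, where $\nu$ and $z$ are smooth, $\|z\|=1$, and $\omega$ is centered Gaussian with covariance $\sigma^2I$. Then $Y'(t)$ is independent of $Y(t)$, and the expected number of zeros of $Y$ in $J$ is

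$$\int_J\sigma^{-1}\phi(\nu/\sigma)\,E|Y'|\,dt. \tag{5}$$

If we count only zeros with $|Y'|<\kappa(t)$, for a continuous $\kappa$, the same restriction is placed inside the expectation. That expectation is then at most $\kappa(t)$.

Define

$$W(t)=\max_v\sum_{i\notin F(t)}h(\mu_i)\Big(1+\frac{|\bar g_i^Tv|}{\sigma}\Big),$$

where $v$ ranges over the vectors with $\|v\|\le1$ and $g_j^Tv=0$ for all $j\in F(t)$.

**Lemma 2.1** $EN(J)\le\int_JE\big[W(t)\,\|z'(t)\|\big]\,dt$.

**Proof** Fix $(F,i)$ and condition on all rows except $g_i$. This determines the curve $z_F$ obtained from $x_F$. It also determines the interval $J_{F,i}\subset J$ on which the basic variables other than $s_i$ are positive. By (5), the conditional probability that $(F,i)$ gives a breakpoint in $J$ is at most

$$\int_{J_{F,i}}\phi(\mu_i)\big(\|z_F'\|+|\bar g_i^Tz_F'|/\sigma\big)\,dt,$$

with $\mu_i$ evaluated at $z_F$. For $t\in J_{F,i}$, the conditional probability that $F$ is optimal at $t$ is $\Phi(\mu_i)$. We may therefore replace $\phi(\mu_i)$ by $h(\mu_i)$ times the indicator of that event, and take expectations. Now sum over $(F,i)$, noting that $g_j^Tz_F'=0$ for $j\in F$. ☐

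The next lemma removes the polynomial dependence on $m$. It shows that only about $n$ constraints are close to entering. It also shows that most of these are nearly orthogonal to any given direction in which the path can move.

**Lemma 2.2** For each fixed $t$, $EW(t)^2\le CW_0^2$.

**Proof** For $u\ge0$ we have $\phi(u)\le(1+u)\Phi(-u)$ and $\Phi(-u)\le\frac12e^{-u^2/2}$. These give $h(\mu)\le2(1+\max(\mu,0))\psi(\mu)$ for all $\mu$. For $\mu\ge\sqrt{2L}$, both $h(\mu)$ and $\psi(\mu)$ are at most $1/m$. Hence

$$h\le C\sqrt L\,\psi+1/m. \tag{6}$$

Write $F=F(t)$ and $\psi_i=\psi(\mu_i)$. We claim that for every fixed index set $S$ and every $y\ge0$,

$$\Pr\Big\{\sum_{i\in S\setminus F}\psi_i>|F\cap S|\,L+y\Big\}\le e^{1-y}. \tag{7}$$

Fix $S_0\subset S$, and let $x^\circ$ solve the problem with the rows in $S\setminus S_0$ deleted. If $F\cap S=S_0$, then $x(t)=x^\circ$, so $x^\circ$ satisfies the deleted constraints. Given the other rows, it does so with probability $\exp(-\sum_{S\setminus S_0}\psi_i)$, the sum being evaluated at $x^\circ$. Thus $S_0$ contributes at most $e^{-|S_0|L-y}$ to (7). Summing over $S_0$ and using $(1+e^{-L})^m\le e$ proves the claim.

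Next we construct a covering. For $0<\gamma\le1$, let $U_\gamma$ consist of all sums of at most $\gamma^{-2}$ vectors $\pm\gamma\bar g_i$, with repetitions allowed. Then $\log|U_\gamma|\le2L/\gamma^2$. For each $v$ with $\|v\|\le1$, some $u\in U_\gamma$ satisfies

$$|\bar g_i^T(v-u)|\le\gamma\quad\text{for all } i. \tag{8}$$

Indeed, start from $u=0$. Whenever (8) fails for some $i$, add $\pm\gamma\bar g_i$ to $u$, with the sign of $\bar g_i^T(v-u)$. Each step lowers $\|v-u\|^2$ by more than $\gamma^2$.

For $u\in U_\gamma$ put $S_u=\{i\mid|\bar g_i^Tu|>2\gamma\}$. These sets are not random. By (7), the Gaussian norm bound and a union bound, the following hold together with probability at least $1-Ce^{-y}$:

(a) $\sum_{i\notin F}\psi_i\le nL+y$.

(b) $\sum_{i\in S_u\setminus F}\psi_i\le|F\cap S_u|L+2L/\gamma^2+k+y$ for all integers $k\ge0$, $\gamma=2^{-k}$ and $u\in U_\gamma$.

(c) Every matrix formed from at most $n$ of the $\xi_i$ has squared norm at most $C(nL+y)$.

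Assume these, and take $v$ as in the definition of $W$. Let $\Psi(\gamma)$ be the sum of $\psi_i$ over the $i\notin F$ with $|\bar g_i^Tv|>\gamma$. For dyadic $\gamma$ choose $u$ by (8). Then $S_u$ contains every $i$ with $|\bar g_i^Tv|>3\gamma$, and each of its members has $|\bar g_i^Tv|>\gamma$.

For $j\in F$ we have $\bar g_j^Tv=-\sigma\xi_j^Tv$. So (c) gives $|F\cap S_u|\le C\sigma^2(nL+y)/\gamma^2$. By (a), (b) and the monotonicity of $\Psi$,

$$\Psi(\gamma)\le C(1+y)\min\Big\{nL,\ \frac{L(1+\sigma^2nL)}{\gamma^2}\Big\}\qquad(0<\gamma\le1).$$

Since $\int_0^\infty\min(\alpha,\beta/\gamma^2)\,d\gamma=2\sqrt{\alpha\beta}$, we obtain

$$\sum_{i\notin F}\psi_i|\bar g_i^Tv|=\int_0^1\Psi(\gamma)\,d\gamma\le C(1+y)\big(\sqrt n\,L+\sigma nL^{3/2}\big).$$

With (6) and (a), this gives $W(t)\le C(1+y)W_0$ outside an event of probability $Ce^{-y}$. Integration in $y$ finishes the proof. ☐

We must also show that the path nearly comes to rest once $t$ is polynomially large. Put $D(\tau)=\int_\tau^{2\tau}t\|z'\|^2dt$. By (4), $D(\tau)\le1$.

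**Lemma 2.3** For $\tau\ge1$, $ED(\tau)\le CM^{3/2}\tau^{-1/8}$.

**Proof** *Step 1: two Gaussian estimates.* Let $y$ be Gaussian in $R^d$, with any mean and covariance $\eta^2I$. Say that a closed ball *straddles* a set if it meets both the set and its complement. For a closed convex set $Q$,

$$\Pr\{\text{the ball of radius }\delta\text{ about }y\text{ straddles }Q\}\le2d^{3/2}\delta/\eta. \tag{9}$$

In this event $y$ lies in the closed $\delta$-neighborhood of $Q$, but the ball of radius $2\delta$ about $y$ does not. So one of the $2d$ coordinate steps of length $2\delta\sqrt d$ leaves that convex neighborhood. Given the other coordinates, each such case confines one coordinate to an interval of length $2\delta\sqrt d$. This proves (9).

Next, let $\pi$ be the projection on a fixed nonempty polyhedron. Then

$$\Pr\{\|\pi(y)\|<R\text{ and the Jacobian of }\pi\text{ at }y\text{ is nonzero}\}\le dR/\eta. \tag{10}$$

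We may assume that the polyhedron meets the ball of radius $R$ about the origin. Let $\tilde\pi$ be the projection on their intersection. Its $k$th component is nondecreasing in $y_k$ and lies in $[-R,R]$. So the divergence of $\tilde\pi$ is nonnegative and has expectation at most $dR/\eta$. On the event in (10), $\tilde\pi=\pi$ near $y$. The Jacobian is then almost surely a nonzero orthogonal projector, with trace at least one. This proves (10).

*Step 2: randomizing a direction.* Put $\eta=\tau^{-1/8}$. Let $f(G,u)\in[0,1]$ depend on the data $G=(g_i)$ and on a unit vector $u$ in $R^{n+1}$ or $R^n$. Suppose that $f$ is unchanged when one orthogonal map is applied to $u$ and to all the $g_i$, or all the $a_i$, respectively. Let $q=u+\eta\zeta$, with $\zeta$ an independent standard Gaussian vector. Then

$$Ef(G,u)\le E\big[f(G,q/\|q\|);\ \tfrac12\le\|q\|\le2\big]+3M\eta. \tag{11}$$

Indeed, some orthogonal $O$ with $\|O-I\|\le2\eta\|\zeta\|$ takes $u$ to $q/\|q\|$. Applying it to the rows changes only their means. It changes their law by at most $\sqrt m\,\|O-I\|/\sigma$ in total variation. Finally, $\|q\|\notin[\frac12,2]$ has probability at most $2M\eta$.

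*Step 3: regular data.* Put $K=\tau^{1/4}$. Let $\Gamma$ and $\Gamma_0$ be the cones generated by the $g_i$ and by the $a_i$. Call the data *regular* if both of the following hold:

- $P$ contains a point $x^0$ with $\|x^0\|\le K$.
- $w^Tx\ge-K\|w\|$ for all $w\in\Gamma_0$ and $x\in P$.

Let $e_*=(0,\dots,0,1)$, and suppose that $P\ne\emptyset$. Then $-e_*\notin\Gamma$. If the first condition fails,

$$\operatorname{dist}(-e_*,\Gamma)=\max\{e_*^Tv\mid\|v\|\le1,\ g_i^Tv\ge0\text{ for all }i\}\le1/K.$$

If the second fails, then $w^Tx<-K$ for some $x\in P$ and some unit $w=A^T\lambda$ with $\lambda\ge0$. The number $K_1=-b^T\lambda$ then exceeds $K$, and $(w/K_1,1)\in\Gamma$. But $(w/K,1)\notin\Gamma$, since its inner product with $(x,1)$ is negative.

In either case a ball of radius $1/K$ about $e_*$ or $-e_*$ straddles $\Gamma$. By (11) and (9), the probability that $P$ is nonempty and the data are not regular is at most $CM^{3/2}\tau^{-1/8}$.

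*Step 4: conclusion.* Apply (11) to $D(\tau)$ with $u=p$, and rescale $t$. It suffices to bound the expectation of $D_q=\int_{\tau/2}^{4\tau}t\|z'\|^2dt$ for the path with cost $q=p+\eta\zeta$, on the event that $\|q\|\le2$ and the data are regular. By (4), $D_q\le1$.

Let $w$ be the projection of $q$ on $\Gamma_0$, and let $\rho=\|q-w\|$. From $(x+tq)^T(x-x^0)\le0$ and $\|w\|\le2$ we get $\|x\|^2\le(K+t\rho)\|x\|+4tK$. Also $x+tq\in\Gamma_0$, so $(x+tq)^T(w-q)\ge0$, that is, $x^T(w-q)\ge t\rho^2$. Therefore

$$t\rho\le\|x(t)\|\le t\rho+K+2\sqrt{tK}. \tag{12}$$

There are three cases.

- If $\rho\ge\tau^{-1/4}$, then (4) and (12) give $D_q\le\log\dfrac{r(\tau/2)}{\rho\tau/2}\le C\tau^{-1/8}$.
- The event $0<\rho<\tau^{-1/4}$ has probability at most $2n^{3/2}\tau^{-1/8}$, by (9).
- If $\rho=0$, then $\|x(t)\|<6\tau^{5/8}$ for $\tau/2\le t\le4\tau$. Apply (10) to $-tq$. At each such $t$, the probability that this case occurs with $z'(t)\ne0$ is at most $Cn\tau^{-1/4}$. By (4), the contribution to the expectation has the same bound.

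Adding the contributions proves the lemma. ☐

**Proof of Theorem 2.1** Lemmas 2.1 and 2.2, with (4), give $EN([0,1])\le CW_0$. For $\tau\ge1$, the Cauchy-Schwarz inequality and Lemma 2.3 give

$$EN([\tau,2\tau])\le\Big(\int_\tau^{2\tau}EW^2\,\frac{dt}t\Big)^{1/2}\big(ED(\tau)\big)^{1/2}\le CW_0\min\{1,M^{3/4}\tau^{-1/16}\}.$$

Sum over successive doublings of $\tau$, and use $W_0\le CM^2$ for the second assertion. For negative $t$, replace $p$ by $-p$. ☐

**Remark 2.1** Suppose that the rows are independent Gaussian vectors with covariances at least $\sigma^2I$. Split off noise of covariance $\sigma^2I$ and condition on the remainder. Let $B$ be the larger of one and the largest norm of a conditional mean. Dividing the rows by $B$ gives (3) with $\sigma/B$ in place of $\sigma$. If each moment of $B$ is bounded by an absolute constant, our bounds change only by constant factors.

## 3. Parametric Solution of the Linear Program

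To reach $x(0)$ we apply the same perturbation to a problem with one artificial variable.

**Algorithm 3.1** Let $\sigma_0=1/(4\sqrt L)$. Draw $d\in R^m$ with independent Gaussian entries of mean one and standard deviation $\sigma_0$. Repeat the draw until every $d_i\ge\frac12$.

*Phase I.* Follow the solution of

$$\text{Minimize }\tfrac12(x^Tx+s^2)+ts\qquad\text{subject to } Ax+sd\ge b \tag{13}$$

as $t$ increases from $-\infty$, starting with $F=\emptyset$ and $(x,s)=(0,-t)$. Stop when $s=0$. If this never happens, declare (1) infeasible.

*Phase II.* Starting from the point and tight set just found, follow $x(t)$ from $t=0$ to its last linear piece. If $x'=0$ on that piece, return $x$. Otherwise declare (1) unbounded.

**Theorem 3.1** Under (3), Algorithm 3.1 almost surely terminates with the correct answer. Its expected number of pivots is at most

$$C\Big(nL^2+\frac{\sqrt n\,L^{3/2}}{\sigma}\Big)\log M.$$

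**Proof** On the last piece of a path, all basic variables have nonnegative slopes. If $x'=0$ there, then $p=A_F^T\lambda'$ with $\lambda'\ge0$, so $x$ solves the linear program. Otherwise $Ax'\ge0$ and $p^Tx'=-\|x'\|^2<0$, so the program is unbounded.

Phase I starts correctly because $d>0$. If $s$ never reaches zero, the preceding observation shows that its minimum over the constraints of (13) is positive. Hence $P$ is empty. If $s$ reaches zero, the current $x$ has least norm in $P$ and so equals $x(0)$.

Theorem 2.1 bounds Phase II. For Phase I, first let $\sigma\le\sigma_0$. A draw of $d$ is accepted with probability at least $1-me^{-2L}\ge\frac12$, so conditioning on acceptance at most doubles the expectation. Without the conditioning, Theorem 2.1 applies in dimension $n+1$ by Remark 2.1. Here $B$ is at most $2$ plus $\sigma_0$ times the largest absolute value of $m$ standard normal variables, so its moments are bounded.

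Now let $\sigma>\sigma_0$. A set $F$ occurs in Phase I exactly when, for some $s>0$, it is the tight set of $Ax+sd\ge b$ at a feasible point $x=A_F^T\lambda$ with $\lambda>0$. The corresponding $t$ is $d_F^T\lambda-s$. This condition is unchanged when $(A,b)$ is multiplied by $\sigma_0/\sigma$. We are thus reduced to $\sigma=\sigma_0$, for which the bound is $CnL^3$. ☐

## 4. A Matching Lower Bound

**Theorem 4.1** Let $n\ge1$ and $2^{-n}\le\sigma\le1$. There is an instance of (3) with $m\le4n$ for which the expected number of pivots in Phase II is at least

$$c\Big(n+\frac{\sqrt n}{\sigma\log^6(2/\sigma)}\Big).$$

**Proof** It suffices to obtain each of the two terms separately.

*The first term.* Take $m=2n$ and all $\bar g_i=0$, and count signs as in Ref. 15. For each set $S$ with $|S|\le n$ and each $i\in S$, the multiplier $\lambda_i$ of $S$ almost surely has exactly one zero. Reversing the sign of a row reverses its own basic variable and no other. Hence this zero is a breakpoint with probability $2^{1-m}$. The expected number of breakpoints is therefore

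$$2^{1-2n}\sum_{k=1}^nk\binom{2n}k=n.$$

By the symmetry $A\to-A$, the expected number with $t>0$ is $n/2$. This also covers the second term whenever $\sigma\sqrt n$ exceeds a fixed positive constant.

*One block.* For $k\ge1$, consider the $2k$ constraints

$$y_j\ge\pm(y_{j-1}-2^{-j}),\qquad j=1,\dots,k.$$

In the variables $x_j=y_j+2(k-j+1)2^{-j}$, $0\le j\le k$, write them as $Bx\ge\beta$. Then $\|B\|\le2$ and $\|\beta\|\le Ck$.

Suppose that $\lambda$ is nonnegative, or has at most one nonzero entry in each pair. Let $\Lambda_j$ be the sum of the absolute values in pair $j$, and put $\Lambda_{k+1}=0$. Then $\Lambda_j\le|(B^T\lambda)_j|+\Lambda_{j+1}$, whence

$$\|\lambda\|\le k\|B^T\lambda\|. \tag{14}$$

Choose $y_0$ among the $2^k$ odd multiples of $2^{-k-1}$ in $(0,1)$. Put $y_j=|y_{j-1}-2^{-j}|$, and let $\theta_j$ be the sign of $y_{j-1}-2^{-j}$. Each $y_j$ is an odd multiple of $2^{-k-1}$ in $(0,2^{-j})$. So one constraint of each pair is tight, and the other has slack at least $2^{-k}$. Since $y_k=2^{-k-1}$, the signs determine $y_0$. The $2^k$ tight sets are therefore distinct.

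Give the tight constraints the multipliers

$$\lambda_k=x_k,\qquad\lambda_j=x_j+\theta_{j+1}\lambda_{j+1}\quad(1\le j<k).$$

We have $|\lambda_{j+1}|\le\sum_{i>j}x_i\le(2(k-j)+1)2^{-j}$, and hence $\lambda_j\ge2^{-j}$. The optimality conditions now show that $x$ is the projection of $(t,0,\dots,0)$ on the block, where

$$t=x_0+\theta_1\lambda_1\in[1,4k+4].$$

Call these $2^k$ distinct values of $t$ the *test values*.

Put $\delta=2^{-k}/(5k^2)$. At a test value, change $\beta$ and the point being projected by vectors of norm at most $\delta$. By (14), the basic variables of the tight set change by at most $2k^2\delta$ for multipliers and $4k\delta$ for slacks. They remain positive, so the tight set is unchanged.

*Many blocks.* Assume $k<n$, and take $\ell=\lfloor n/(k+1)\rfloor$ blocks on disjoint variables. Write the combined system as $\bar Ax\ge\bar\beta$. Let $w$ have entry one at each variable $x_0$ and zero elsewhere. Put $p=-w/\sqrt\ell$ and $R=C_1k^2\sqrt\ell$, with $C_1$ a large constant.

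Our instance has variables $x/R$. Its mean rows are $\frac12(\bar a_i,-\bar\beta_i/R)$, together with the $2n$ rows that express $\frac12(1\pm x_j/R)\ge0$. There are at most $4n$ rows, each of norm at most one.

With probability at least $1-e^{-n}$, the matrix of the $\xi_i$ has norm at most $5\sqrt n$. Assume this, and put $\Delta=10\sigma\sqrt n$. Ignoring the box for the moment, the perturbed system is $Ax\ge b$, where

$$A=\bar A+V,\qquad b=\bar\beta+Rf,\qquad\|V\|,\|f\|\le\Delta.$$

Suppose that $\Delta\le1/(8k)$. By (14), $\|\lambda\|\le2k\|A^T\lambda\|$ for all $\lambda\ge0$. In particular the system is feasible, by Farkas' lemma.

At a test value, let $x=tw+A^T\lambda$ be the projection of $tw$. Complementarity gives $\|x-tw\|^2=\lambda^T(b-tAw)$, and so

$$\|x-tw\|\le2k\|b-tAw\|\le Ck^2\sqrt\ell+R/4.$$

For large $C_1$ it follows that $\|x\|\le R/2$ and $\|\lambda\|\le kR$. The perturbed box constraints then hold strictly, so restoring them does not alter $x$.

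The same $x$ is the projection of $tw+V^T\lambda$ on the system with matrix $\bar A$ and fixed right side $b-Vx$, and it has the same slacks there. This last problem separates into blocks. Its center differs from $tw$ by at most $\Delta kR$, and its right side differs from $\bar\beta$ by at most $2\Delta R$. So at most $5\Delta^2k^2R^2/\delta^2$ blocks are changed by more than $\delta$. For a small constant $c_1\le\frac12$, the condition

$$\sigma\sqrt n\le c_12^{-k}k^{-5} \tag{15}$$

makes this number at most $\ell/4$, and also gives $\Delta\le1/(8k)$.

At each test value, at least $3\ell/4$ blocks thus have their unperturbed tight sets. Between consecutive test values, at least $\ell/2$ blocks change their tight sets. A pivot changes only one index, so there are at least

$$(2^k-1)\ell/2\ge2^kn/(16k)$$

pivots.

If $\sigma\sqrt n\le c_1/2$, take the largest $k$ satisfying (15). Then $k\le\log_2(1/\sigma)-1<n$ and $2^k\ge c/(\sigma\sqrt n\,k^5)$. This gives the second term. ☐

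##5. Other Perturbations

Model (3) destroys any sparsity in $A$. We first give a bound for a bounded portion of the path when $A$ is left untouched. Once $n$ exceeds $(1+R/\sigma)^2$, the bound involves both dimensions only through $L$.

**Theorem 5.1** Let $A$ be fixed, with all $\|a_i\|\le1$. Let $b=\bar b+\sigma\xi$, where $\bar b$ is arbitrary and $\xi$ is standard Gaussian. For $0<R\le T$, the expected number of breakpoints with $0<t<T$ and $\|x(t)\|<R$ is at most

$$CL^2\min\Big\{\sqrt n,\ 1+\frac R\sigma\Big\}\,\frac R\sigma\,\Big(1+\log\frac TR\Big).$$

**Proof** Now put $\mu_i(x)=(a_i^Tx-\bar b_i)/\sigma$. Given the other right sides, the slack $s_i$ has a fixed slope and a Gaussian intercept. The argument of Lemma 2.1 therefore bounds the count by

$$\sigma^{-1}\int_0^TE\Big[\sum_{i\notin F}h(\mu_i)\,|a_i^Tx'|;\ \|x\|<R\Big]dt.$$

Repeat the proof of Lemma 2.2 with $a_i$ in place of $\bar g_i$. The sets $F\cap S_u$ that arise are now empty, so $\Psi(\gamma)\le C(1+y)L/\gamma^2$. Estimate (a) still holds, and we supplement it as follows.

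By (8), there is a fixed set $U$ with $\log|U|\le CL^2(1+R/\sigma)^2$ and the following property. For each $x$ with $\|x\|<R$, some $u\in U$ has $|\mu_i(x)-\mu_i(u)|\le L^{-1/2}$ for all $i$. If this $x$ is feasible, then $\xi_i\le\mu_i(u)+L^{-1/2}$ for all $i$. For fixed $u$, that event has probability $\exp(-\sum_i\psi(\mu_i(u)+L^{-1/2}))$. So, with probability at least $1-e^{-y}$, every such feasible $x$ satisfies

$$\sum_i\psi\big(\mu_i(x)+2L^{-1/2}\big)\le\log|U|+y.$$

Since $d\psi/d\mu=-h$, the inequalities preceding (6) give $\psi(\mu)\le C\psi(\mu+2L^{-1/2})+1/m$. Hence $\sum_{i\notin F}\psi_i\le C(1+y)L^2(1+R/\sigma)^2$.

Integrating $\Psi$ as before, we find that outside an event of probability $Ce^{-y}$, whenever $\|x\|<R$,

$$\sum_{i\notin F}h(\mu_i)\,|a_i^Tx'|\le C(1+y)L^2\min\{\sqrt n,1+R/\sigma\}\,\|x'\|.$$

Finally, $t\|x'\|\le\|x\|$ gives $\|x'\|\le\min(1,R/t)$. Integrate in $y$ and $t$. ☐

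We now return to (3). The factor $1/\sigma$ in Theorem 4.1 can be avoided by choosing the quadratic term at random. Put $X=(x,1)$ and consider

$$\text{Minimize }\tfrac12X^T(I+H)X+tp^Tx\qquad\text{subject to } Ax\ge b. \tag{16}$$

Here $H=\eta(Z+Z^T)/\sqrt2$, where $Z$ is an independent standard Gaussian matrix of order $n+1$ and $\frac1{100}\le\eta\sqrt{n+1}\le\frac1{50}$. By Markov's inequality, the event $\mathcal E=\{\|H\|\le\frac18\}$ has probability at least $\frac12$.

**Lemma 5.1** Under (3) with $\sigma\le1/\sqrt{nL}$, the number $N_H$ of breakpoints of (16) satisfies

$$E[N_H;\mathcal E]\le C\sigma^{-1/2}n^{3/2}L^{3/4}\log M.$$

**Proof** Work on $\mathcal E$, and let $Q$ be the leading $n\times n$ block of $I+H$. Completing the square turns (16) into a projection problem, so the description of breakpoints in Section 2 applies. This change of variables multiplies the $g_i$ by a matrix within $\frac14$ of $I$. By Theorem 2.1 and Remark 2.1, used with $\sigma/2$, the range $|t|\ge M^{48}$ contributes at most $C$ expected breakpoints.

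Put $\kappa(t)=5\min(1,1/|t|)$. Its integral over the remaining range is at most $C\log M$.

On each piece, $x'^TQx'=-p^Tx'$ and $t\,x'^TQx'=(x',0)^T(I+H)X$. Thus $\|x'\|\le2r\min(1,1/|t|)$. At a breakpoint $(F,i)$, put $S=F\cup\{i\}$. Subtracting the differentiated optimality conditions of $F$ and $S$ gives

$$|s_i'\lambda_i'|=(x_S'-x_F')^TQ(x_S'-x_F')<r^2\kappa^2.$$

So for any $\theta>0$, either $|s_i'|/r<\theta\kappa$ or $|\lambda_i'|/r<\kappa/\theta$. We count the two kinds separately.

For the first kind, condition on $H$ and argue as in Lemma 2.1, using the restricted form of (5). The expected count per unit of $t$ is at most $\theta\kappa\sigma^{-1}E\sum_{i\notin F}h(\mu_i)$. The proof of (7) is valid for (16). By (6) and (7), this rate is at most $C\theta\kappa nL^{3/2}/\sigma$.

For the second kind, condition on the rows and fix $S$ and $i\in S$. Put $\hat g=g_i/\|g_i\|$. Let $\omega$ be the projection of $H\hat g$ on the subspace orthogonal to all $g_j$, $j\in S$. It is centered Gaussian on that subspace, with covariance $\eta^2I$, and it is independent of

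$$H^\circ=H-\hat g\omega^T-\omega\hat g^T.$$

On $\mathcal E$ we have $\|\omega\|\le\frac18$ and $\|H^\circ\|\le\frac14$. Condition also on such an $H^\circ$.

When the constraints of $S$ are tight, $\hat g^TX=0$ and $HX=H^\circ X+(\omega^TX)\hat g$. Hence $x_S(t)$, and every basic variable of $S$ except $\lambda_i$, does not depend on $\omega$. Moreover

$$Y(t):=\|g_i\|\lambda_i/r=\nu(t)+\omega^Tz_S(t),$$

where $\nu$ does not depend on $\omega$. We need only consider those $t$ at which $|\nu|\le\frac18$ and the other basic variables are positive. By (5), the rate of breakpoints of the second kind there is at most $\eta^{-1}\phi(\nu/\eta)\|g_i\|\kappa/\theta$.

At such a $t$, consider the event that $0<Y(t)<\eta^2$ and that the component of $\omega$ orthogonal to $z_S(t)$ has norm at most $\frac18$. Its conditional probability is at least $c\eta\,\phi(\nu/\eta)$. On this event $\|H\|<1$ and $S$ is the unique optimal set at $t$. Summing over $S$ and $i\in S$ therefore gives a total rate of at most

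$$Cn\eta^{-2}\max_i\|g_i\|\,\kappa/\theta.$$

Since $\sigma\le1/\sqrt{nL}$, the expectation of this quantity is at most $Cn^2\kappa/\theta$. Choose $\theta^2=n\sigma L^{-3/2}$ and integrate both rates. ☐

**Theorem 5.2** Assume (3) with $\sigma\le1/(4\sqrt{nL})$. Modify Algorithm 3.1 as follows.

- Draw $H$ of order $n+2$ with $\eta=1/(50\sqrt{n+2})$, repeating until $\|H\|\le\frac18$.
- In Phase I use the quadratic term $\frac12(x,s,1)^T(I+H)(x,s,1)$, starting from the unconstrained minimizer. In Phase II use its restriction to $s=0$.
- If some $\|a_i\|\ge3$, run the unmodified algorithm instead.

The resulting algorithm is almost surely correct, and its expected number of pivots is at most $C\sigma^{-1/2}n^{3/2}L^{3/4}\log M$.

**Proof** The exceptional case has probability at most $me^{-8nL}$. Each set is optimal on a single interval, so that case uses at most $2(m+1)^{n+1}$ pivots. Its contribution is at most $C$.

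In the other case, as $t\to-\infty$ the unconstrained minimizer of Phase I moves along a vector within $\frac17$ of the unit vector for $s$. Since $\|a_i\|<3$ and $d_i\ge\frac12$, that vector has positive inner product with every $(a_i,d_i)$. So Phase I can start with $F=\emptyset$.

Correctness follows as in Theorem 3.1. Lemma 5.1 bounds both phases, with Remark 2.1 used for the artificial column. Conditioning on the acceptance of $d$ and $H$ costs a factor of at most four. ☐

## References

1. Mangasarian, O. L., Iterative Solution of Linear Programs, University of Wisconsin, Computer Sciences Technical Report No. 327, 1979.
2. Mangasarian, O. L. and Meyer, R. R., Nonlinear Perturbation of Linear Programs, SIAM Journal on Control and Optimization, Vol. 17, 1979.
3. Wolfe, P., The Simplex Method for Quadratic Programming, Econometrica, Vol. 27, 1959.
4. Lemke, C. E., Bimatrix Equilibrium Points and Mathematical Programming, Management Science, Vol. 11, 1965.
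5. Pınar, M. Ç., Piecewise-Linear Pathways to the Optimal Solution Set in Linear Programming, Journal of Optimization Theory and Applications, Vol. 93, 1997.
6. Gärtner, B., Jaggi, M. and Maria, C., An Exponential Lower Bound on the Complexity of Regularization Paths, arXiv:0903.4817.
7. Spielman, D. A. and Teng, S.-H., Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, Journal of the ACM, Vol. 51, 2004.
8. Vershynin, R., Beyond Hirsch Conjecture: Walks on Random Polytopes and Smoothed Complexity of the Simplex Method, SIAM Journal on Computing, Vol. 39, 2009.
9. Dadush, D. and Huiberts, S., A Friendly Smoothed Analysis of the Simplex Method, arXiv:1711.05667.
10. Huiberts, S., Lee, Y. T. and Zhang, X., Upper and Lower Bounds on the Smoothed Complexity of the Simplex Method, ACM Symposium on Theory of Computing, 2023.
11. Bach, E. and Huiberts, S., Optimal Smoothed Analysis of the Simplex Method, arXiv:2504.04197.
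12. Adler, I. and Megiddo, N., A Simplex Algorithm Whose Average Number of Steps Is Bounded between Two Quadratic Functions of the Smaller Dimension, Journal of the ACM, Vol. 32, 1985.
13. Todd, M. J., Polynomial Expected Behavior of a Pivoting Algorithm for Linear Complementarity and Linear Programming Problems, Mathematical Programming, Vol. 35, 1986.
14. Adler, I., Karp, R. M. and Shamir, R., A Simplex Variant Solving an $m\times d$ Linear Program in $O(\min(m^2,d^2))$ Expected Number of Pivot Steps, Journal of Complexity, Vol. 3, 1987.
15. Haimovich, M., The Simplex Algorithm Is Very Good!, Technical Report, Columbia University, 1983.
16. Li, Y. and Singer, Y., The Well Tempered Lasso, arXiv:1806.03190.
17. Sharma, D., Computational Complexity of Data-Driven Configuration for Integer Programming, Clustering, and Learning Algorithms, arXiv:2611.41887, Theorem 5.9.
18. González-Sanz, A. and Nutz, M., Quantitative Convergence of Quadratically Regularized Linear Programs, arXiv:2408.04088.
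19. Friedlander, M. P., Kubal, S., Plan, Y. and Scott, M. S., Average-Case Thresholds for Exact Regularization of Linear Programs, arXiv:2510.13083.
20. Floyd, S. and Warmuth, M., Sample Compression, Learnability, and the Vapnik-Chervonenkis Dimension, Machine Learning, Vol. 21, 1995.
21. Zhang, T., Covering Number Bounds of Certain Regularized Linear Function Classes, Journal of Machine Learning Research, Vol. 2, 2002.
22. Dunagan, J., Spielman, D. A. and Teng, S.-H., Smoothed Analysis of Condition Numbers and Complexity Implications for Linear Programming, Mathematical Programming, Vol. 126, 2011.
23. Ben-Tal, A. and Nemirovski, A., On Polyhedral Approximations of the Second-Order Cone, Mathematics of Operations Research, Vol. 26, 2001.
24. Kelner, J. A. and Spielman, D. A., A Randomized Polynomial-Time Simplex Algorithm for Linear Programming, ACM Symposium on Theory of Computing, 2006.
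25. Davidson, K. R. and Szarek, S. J., Local Operator Theory, Random Matrices and Banach Spaces, Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland, 2001.
26. Azaïs, J.-M. and Wschebor, M., Level Sets and Extrema of Random Processes and Fields, John Wiley and Sons, 2009.
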